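\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\Hi}{\mathbb H}
\newcommand{\MM}{\mathbb M}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\YY}{\mathbb Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\EE}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\Be}{\operatorname{B}}
\newcommand{\op}{\operatorname{op}}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\dto}{\xrightarrow{d}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{openquest}{Question}

\begin{document}

\title{\bf Sample autocovariance operators of Hilbert space-valued linear processes: all memory regimes and sharp conditions}
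\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study linear processes in a separable Hilbert space with coefficients $(j+1)^{T-I}$. For every bounded self-adjoint $T$ for which the process exists in mean square, we identify the scaling limit of the sample autocovariance operators. It is the sum of a Gaussian part, a second Gaussian part arising on a logarithmic scale, and a Rosenblatt part. This settles the boundary and mixed cases left open by D\"uker and Zoubouloglou. We give conditions on the innovations that are necessary and sufficient for convergence to this limit; a finite fourth moment always suffices. In the pure Rosenblatt regime we also remove self-adjointness, and the exact condition becomes $N\PP(\|N^{-T}\e_0\|>1)\to0$. For arbitrary operator coefficients, we characterize the processes for which the central limit theorem holds at rate $\sqrt N$.
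\end{abstract}

\section{Introduction}

This paper concerns the sample autocovariance operators of a linear process whose memory may have a different strength in each direction. Let $\Hi$ be a real separable Hilbert space and $L(\Hi)$ its space of bounded operators. Given $u_j\in L(\Hi)$ and i.i.d.\ $\Hi$-valued innovations $\{\e_j\}_{j\in\ZZ}$, put
\begin{equation}\label{eq:X}
X_n=\sum_{j=0}^\infty u_j[\e_{n-j}],\qquad n\in\ZZ .
\end{equation}
We write $\e\doteq\e_0$. Our only standing assumption is that the process exists in mean square:
\begin{equation}\label{eq:standing}
\EE\e=0,\qquad \EE\|\e\|^2<\infty,\qquad \EE\|X_0\|^2=\sum_{j\ge0}\EE\|u_j\e\|^2<\infty .
\end{equation}
For a lag $h\ge0$, define the following elements of $\Hi^{\otimes2}$:
\[
\widehat\Gamma_{N,h}\doteq\frac1N\sum_{n=1}^NX_{n+h}\otimes X_n,\qquad
\Gamma_h\doteq\EE(X_h\otimes X_0),\qquad
S_{N,h}\doteq N(\widehat\Gamma_{N,h}-\Gamma_h).
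\]
We look for the weak limit of $(A_NS_{N,h})_{h=0,\dots,H}$ under suitable scaling operators $A_N$.

\citet{Mas} obtained a Gaussian limit with $A_N=N^{-1/2}$ when $\sum_j\|u_j\|_{\op}<\infty$ and $\EE\|\e\|^4<\infty$. The work closest to ours is \citet{DZ}, which treats two regimes of long-range dependence. In the first, $\sum_j\|u_j\|_{\op}^{4/3}<\infty$ and the limit is again Gaussian. In the second,
\begin{equation}\label{eq:power}
u_j=(j+1)^{T-I},
\end{equation}
where $T$ is self-adjoint and unitarily equivalent to multiplication by a function $d$ with values in $(\frac14,\frac12)$. Under a fourth moment condition and an integrability condition on $d$, their main result (Theorem 3.5 there) gives a Hilbert space-valued Rosenblatt limit. Their Questions 3 and 4 ask what happens when $d$ attains the value $\frac14$, and when it takes values on both sides of $\frac14$.

We improve these results in three ways.
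\begin{enumerate}
\item Our main result, Theorem \ref{th:main}, covers \eqref{eq:power} for every bounded self-adjoint $T$ compatible with \eqref{eq:standing}, and answers both questions. With a suitable scaling, no further condition on $d$ is needed. The conditions on the innovations are necessary and sufficient, and they hold whenever $\EE\|\e\|^4<\infty$.
\item Theorem \ref{th:nonnormal} gives the Rosenblatt limit for every bounded $T$, normal or not, with spectrum in the strip $\frac14<\Re z<\frac12$. It holds if and only if $N\PP(\|N^{-T}\e\|>1)\to0$.
\item For arbitrary $\{u_j\}$, Theorem \ref{th:first} replaces the hypotheses of the first regime by necessary and sufficient ones.
\end{enumerate}

Several of the phenomena involved are known in finite dimensions. Assuming four moments, \citet{Hannan} showed that square integrability of the spectral densities characterizes the central limit theorem for sample autocovariances. \citet{Hosking} treated scalar long memory, including the logarithmic scale at $d=\frac14$. \citet{HK} found the dichotomy between Rosenblatt and stable limits for regularly varying innovations. For vector processes, mixed Gaussian and Rosenblatt limits were obtained by \citet{D20}; there, too, the sum of two memory parameters decides the type of an entry. Joint and critical limits of polynomial forms are studied in \citet{BT13,BT16}.

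In infinite dimensions, partial sums of the model \eqref{eq:power} are treated in \citet{CR} and \citet{D18}. For functions of a Gaussian sequence, \citet{DZ24} prove a central limit theorem, and \citet{DRZ} an operator-normalized non-central one. The latter assumes a common eigenbasis for the spectral density operators, memory bounded away from nonstationarity, and non-central scaling in every nonzero output coordinate. It therefore does not cover the boundary case, the mixed case, or non-Gaussian innovations.

Like \citet{HK} and \citet{DZ}, we split $S_{N,h}$ into a diagonal and an off-diagonal sum. We approximate the Rosenblatt part by step kernels, as in Proposition 14.3.2 of \citet{GKS}. The Gaussian parts are reduced to a fixed family of martingales that does not depend on $T$. For necessity, we resample the large innovations, which makes their contribution asymptotically independent of the rest.

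Section \ref{s:prelim} fixes the notation, and Section \ref{s:main} states the results. Section \ref{s:limit} constructs the limits and proves a joint convergence result. The main proofs are in Section \ref{s:proofs}, and Section \ref{s:open} lists what remains open. Appendix \ref{s:app} contains the technical estimates.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation and terminology}

We write $c$ for constants that may change from line to line, $\Be$ for the beta function, and $L_N\doteq\sum_{k=1}^Nk^{-1}$. We set $u_j=0$ for $j<0$. A power $t_+^{p}$, with scalar or operator exponent, is zero for $t\le0$. Further, $\EE[Y;F]\doteq\EE(Y\one_F)$, $Y^\circ\doteq Y-\EE Y$, $\xi_i\doteq\e_i\otimes\e_i$ and $\xi\doteq\xi_0$.

An array $R_N^K$ is \emph{negligible} if $\lim_{K\to\infty}\limsup_N\PP(\|R_N^K\|>t)=0$ for all $t>0$. We often use Theorem 3.2 of \citet{Bil}, which we call the \emph{approximation theorem}: if $Y_N^K\dto Y^K$ for each $K$, $Y^K\dto Y$, and $Y_N-Y_N^K$ is negligible, then $Y_N\dto Y$.

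\subsection{Elements of operator theory}

Let $z\mapsto z^\top$ be the isometry of $\Hi^{\otimes2}$ with $(x\otimes y)^\top=y\otimes x$, and let $\Sigma$ be the covariance operator of $\e$. Denote by $\MM$ the Hilbert space obtained by completing $L(\Hi^{\otimes2})$, modulo null elements, under
\[
|m|^2\doteq\EE\|m[\e_0\otimes\e_1]\|^2=\operatorname{Tr}\big(m(\Sigma\otimes\Sigma)m^*\big).
\]
If $Y$ is centered with covariance $\lambda\,\Sigma\otimes\Sigma$, then $mY$ is defined by continuity for every $m\in\MM$, and $\EE\|mY\|^2=\lambda|m|^2$. For a square summable kernel $g:\ZZ^2\to\MM$, let
\begin{equation}\label{eq:Q}
Q(g)\doteq\sum_{i\ne j}g(i,j)[\e_i\otimes\e_j],\qquad\text{so that}\qquad \EE\|Q(g)\|^2\le2\sum_{i,j}|g(i,j)|^2 .
\end{equation}
The bound holds because terms with different index sets $\{i,j\}$ are orthogonal.

\subsection{Properties of the linear process}\label{s:prop}

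Put $\tau_k\doteq\EE\langle X_k,X_0\rangle$ and
\[
C_{N,h}(i,j)\doteq\sum_{n=1}^Nu_{n+h-i}\otimes u_{n-j},\qquad
\kappa_k\doteq\sum_{l}u_{l+k}\otimes u_l,\qquad
\chi_N(i,j)\doteq\one_{\{1\le i\vee j\le N\}} .
\]
By \eqref{eq:standing}, the series $\kappa_k$ converges absolutely in $\MM$ for every $k\in\ZZ$. Expanding the square gives $\sum_{i,j}|C_{N,h}(i,j)|^2=\sum_{n,m=1}^N\tau_{n-m}^2$. We have
\begin{equation}\label{eq:split}
S_{N,h}=Q(C_{N,h})+D_{N,h},\qquad D_{N,h}\doteq\sum_iC_{N,h}(i,i)\,\xi_i^\circ ,
\end{equation}
where the last series converges absolutely in $L^1$.

Now let \eqref{eq:power} hold with $T$ self-adjoint. By the spectral theorem we may take $\Hi=L^2(\YY,\mu)$, with $\mu$ $\sigma$-finite and $T$ the multiplication by a bounded function $d$. Let $\sigma^2(r)\doteq\EE\e(r)^2$. Condition \eqref{eq:standing} forces $\sigma=0$ a.e.\ on $\{d\ge\frac12\}$, so we delete that set from $\YY$. The last condition in \eqref{eq:standing} then reads $\int v(d)\sigma^2d\mu<\infty$, where
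\begin{equation}\label{eq:v}
\frac1{1-2a}\le v(a)\doteq\sum_{j\ge1}j^{2a-2}\le\frac{2-2a}{1-2a},\qquad a<\tfrac12 .
\end{equation}
We identify $\Hi^{\otimes2}$ with $L^2(\YY^2)$, and functions on $\YY^2$ with multiplication operators. Then $L^2(\nu)$ embeds isometrically in $\MM$, where $\nu(dr,ds)\doteq\sigma^2(r)\sigma^2(s)\mu(dr)\mu(ds)$.

At a point $(r,s)\in\YY^2$ we write
\[
a\doteq d(r),\qquad b\doteq d(s),\qquad\theta\doteq a+b .
\]
The operators $C_{N,h}(i,j)$ and $\kappa_k=\kappa_k(a,b)$ are now nonnegative functions of $(a,b)$, and $\kappa_{-k}(a,b)=\kappa_k(b,a)$. The autocorrelation function of $\{X_n(r)\}$ is $\rho_k(a)\doteq\kappa_k(a,a)/v(a)$. Writing $\|\cdot\|_2$ for the $\ell^2(\ZZ^2)$ norm at a fixed point $(r,s)$, we have
\begin{equation}\label{eq:beta}
\|C_{N,h}\|_2^2=v(a)v(b)\beta_N^2,\qquad \beta_N^2\doteq\sum_{n,m=1}^N\rho_{n-m}(a)\rho_{n-m}(b).
\end{equation}
The quantity $\beta_N^2$ is the sum appearing in Bartlett's formula for cross-correlations.

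\section{Main Results}\label{s:main}

The limits are built from objects constructed in Section \ref{s:limit}. The variables $G_1,G_2,\dots$ and $G_\infty$ are i.i.d.\ centered Gaussian elements of $\Hi^{\otimes2}$ with covariance $\Sigma\otimes\Sigma$. For a square integrable function $\phi$ of $\e$, the variable $G_0[\phi]$ is centered Gaussian with the covariance of $\phi$. Finally, $\mathcal I_2$ is the double Wiener--It\^o integral with respect to an $\Hi$-valued Brownian motion with covariance $\Sigma$.

We begin with arbitrary coefficients. Let $\phi_h\doteq\sum_{l\ge0}u_{l+h}\e\otimes u_l\e$.

\begin{theorem}[First regime]\label{th:first}
Under \eqref{eq:standing}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\sum_k\tau_k^2<\infty$ and $\EE\|\phi_0\|^2=\sum_{l,m}\EE\langle u_l\e,u_m\e\rangle^2<\infty$.
\item[(b)] For every $H$, $(N^{-1/2}S_{N,h})_{h\le H}$ converges weakly to a centered Gaussian element.
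\item[(c)] $N^{-1/2}\|S_{N,0}\|$ is bounded in probability.
\end{enumerate}
In that case the limit at lag $h$ is
\begin{equation}\label{eq:limit1}
G_0[\phi_h]+\sum_{k=1}^\infty\big(\kappa_{h+k}G_k+\kappa_{h-k}G_k^\top\big).
\end{equation}
\end{theorem}

By Young's inequality $\ell^{4/3}*\ell^{4/3}\subset\ell^2$, condition (a) holds if $\sum_j\|u_j\|_{\op}^{4/3}<\infty$ and $\EE\|\e\|^4<\infty$. These are the hypotheses of Theorem 3.1 in \citet{DZ}.

We turn to \eqref{eq:power} with $T$ self-adjoint. Split $\YY^2$ into three regions and define two functions $\pi_N$ and $\Psi$ as follows, where $B_a\doteq\Be(a,1-2a)$:
\[
\begin{array}{c|ccc}
 & \cS_-\doteq\{\theta<\frac12\} & \cS_0\doteq\{\theta=\frac12\} & \cS_+\doteq\{\theta>\frac12\}\\[3pt]\hline
\rule{0pt}{14pt}\pi_N & \sqrt N & \sqrt{NL_N} & N^\theta\\[3pt]
\Psi & \sum_{k\in\ZZ}\kappa_k^2 & 2B_aB_b & B_aB_b/(\theta(2\theta-1))
\end{array}
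\]
We call a sequence of measurable functions $A_N:\YY^2\to[0,\infty)$ an \emph{admissible scaling} if
\begin{enumerate}
\item[(A1)] $A_N\le cN^{-(\theta\vee1/2)}$, with $c$ independent of $N,r,s$;
\item[(A2)] $A_N\pi_N$ converges pointwise to a finite function $\alpha$;
\item[(A3)] $\sup_NA_N\|C_{N,0}\|_2\in L^2(\nu)$.
\end{enumerate}

\begin{lemma}\label{le:adm}
The scaling $A_N=1/\beta_N$ is always admissible, with $\alpha=(v(a)v(b)/\Psi)^{1/2}>0$. The scaling $A_N=1/\pi_N$ is admissible, with $\alpha=1$, if and only if $\Psi\in L^1(\nu)$.
\end{lemma}

Both scalings are functions of the commuting pair $(T\otimes I,I\otimes T)$, so they do not depend on the spectral representation. For an admissible scaling, set
\[
w_N\doteq\sqrt N\,A_N\sum_{l=1}^Nl^{\theta-2},\qquad w_\infty\doteq\alpha\kappa_0\one_{\cS_-},\qquad V_N\doteq\|w_N\xi\|^2\quad(1\le N\le\infty).
\]
By (A1), $w_N\le c$ where $\theta\le\frac34$, and $w_N\le cN^{-1/4}L_N$ elsewhere. By (A2), $w_N\to w_\infty$ pointwise. Hence
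\begin{equation}\label{eq:V}
w_N\le c,\qquad V_N\le c\|\e\|^4,\qquad V_N\to V_\infty\quad\text{a.s.}
\end{equation}
When $\EE V_\infty<\infty$, define
\begin{equation}\label{eq:Z}
\begin{split}
Z_h\doteq{}&\frac{\kappa_h}{\kappa_0}\,G_0[w_\infty\xi]+\sum_{k=1}^\infty\alpha\one_{\cS_-}\big(\kappa_{h+k}G_k+\kappa_{h-k}G_k^\top\big)\\
&+\alpha\one_{\cS_0}\big(\Be(b,\tfrac12)\,G_\infty+\Be(a,\tfrac12)\,G_\infty^\top\big)+\mathcal I_2(\alpha\one_{\cS_+}\mathfrak f),
\end{split}
\end{equation}
where $\mathfrak f(x,y)\doteq\int_0^1(t-x)_+^{a-1}(t-y)_+^{b-1}dt$ is the Rosenblatt kernel.

\begin{theorem}[All regimes]\label{th:main}
Assume \eqref{eq:standing} and \eqref{eq:power} with $T\in L(\Hi)$ self-adjoint, and let $\{A_N\}$ be admissible. The following are equivalent.
\begin{enumerate}
\item[(a)] The innovations satisfy
\begin{gather}
\{V_N\wedge N\}_{N\ge1}\ \text{is uniformly integrable},\tag{U}\\
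\delta_N\doteq\sqrt N\,\big\|\EE[w_N\xi;V_N>N]\big\|\to0.\tag{C}
\end{gather}
\item[(b)] $\EE V_\infty<\infty$ and, for every $H$,
\[
(A_NS_{N,0},\dots,A_NS_{N,H})\dto(Z_0,\dots,Z_H)\quad\text{in }(\Hi^{\otimes2})^{H+1}.
\]
\item[(c)] $\EE V_\infty<\infty$ and $A_NS_{N,0}\dto Z_0$.
\end{enumerate}
If $\EE V_\infty=\infty$, then $\|A_NS_{N,0}\|$ is not bounded in probability.
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{th:main}:
\begin{enumerate}
\item[(i)] If $\EE\|\e\|^4<\infty$, then (b) holds. In particular, $(\beta_N^{-1}S_{N,h})_{h\le H}$ then converges for every self-adjoint $T$ satisfying \eqref{eq:standing}.
\item[(ii)] If $\operatorname{ess\,sup}d<\frac12$ and $A_N$ is $1/\beta_N$ or $1/\pi_N$, then (b) is equivalent to {\rm(U)} alone.
\item[(iii)] If $T=\frac14I$ and $A_N=(NL_N)^{-1/2}$, then (b) holds if and only if $\EE(\|\e\|^4\wedge x)=o(\log x)$ as $x\to\infty$.
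\end{enumerate}
\end{corollary}

\begin{remark}
\begin{enumerate}
\item If $d\le\frac14$, the limit is Gaussian and $\cS_0=\{d=\frac14\}^2$. This confirms the conjecture in Question 3 of \citet{DZ}. Formula \eqref{eq:Z} answers their Question 4.
\item The part of $Z_h$ on $\cS_0$ is independent of the other two parts. The parts on $\cS_-$ and $\cS_+$ are uncorrelated. They are coupled only through the third moment $\EE((w_\infty\xi)\otimes\e)$, and are independent when it vanishes; compare \citet{D20}.
\item Condition (C) cannot be omitted in general; see Remark \ref{re:C}.
\end{enumerate}
\end{remark}

Our last result does not use the spectral theorem.

\begin{theorem}[Second regime without self-adjointness]\label{th:nonnormal}
Assume \eqref{eq:standing} and \eqref{eq:power}, where the complex spectrum of $T\in L(\Hi)$ lies in $\{\frac14<\Re z<\frac12\}$. Let $\mathfrak f_T(x,y)\doteq\int_0^1(t-x)_+^{T-I}\otimes(t-y)_+^{T-I}dt$ and fix $H\ge0$. Then
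\[
\big((N^{-T}\otimes N^{-T})S_{N,h}\big)_{h\le H}\dto\big(\mathcal I_2(\mathfrak f_T),\dots,\mathcal I_2(\mathfrak f_T)\big)
\]
if and only if
\begin{equation}\label{eq:tail}
N\PP(\|N^{-T}\e\|>1)\to0 .
\end{equation}
\end{theorem}

\begin{remark}
We compare our hypotheses with those of Theorems 3.3 and 3.5 in \citet{DZ}, where $\frac14<d<\frac12$. In that range, $S_{N,h}/\pi_N$ is their statistic and $Z_h=\mathcal I_2(\mathfrak f)$ is their limit.
\begin{enumerate}
\item Since $2\theta-1\ge\sqrt{(4a-1)(4b-1)}$, we have $\Psi\in L^1(\nu)$ as soon as
\[
\int_\YY\frac{\sigma^2}{(1-2d)\sqrt{4d-1}}\,d\mu<\infty .
\]
They require this with $4d-1$ in place of its square root. A condition analogous to $\Psi\in L^1(\nu)$ appears, for Gaussian inputs, in Assumption 3.2(ii) of \citet{DRZ}.
\item Their moment condition is $\EE\|\e\|_{L^4(\mu)}^4<\infty$. For finite $\mu$ it implies $\EE\|\e\|^4<\infty$, so Corollary \ref{cor}(i) applies. For infinite $\mu$ it is not sufficient as stated. Take $\Hi=\ell^2$ with basis $\{e_k\}$, $T=\frac13I$ and $\e=\pm\mathsf m^{-1/4}(e_1+\dots+e_{\mathsf m})$, with an independent fair sign and $\PP(\mathsf m\ge n)=n^{-5/8}$. Then $\|\e\|_{\ell^4}=1$ and $\PP(\|\e\|>x)\sim x^{-5/2}$. Thus $\EE\|\e\|^2<\infty$, but \eqref{eq:tail} fails.
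\end{enumerate}
\end{remark}

\section{Gaussian Elements and Double Wiener--It\^o Integrals}\label{s:limit}

\subsection{Construction of the limits}

Let $\mathcal W$ be an isonormal Gaussian process over $L^2(\RR\times\Hi)$, where $\RR$ carries Lebesgue measure and $\Hi$ the law of $\e$. Extend it coordinatewise to Hilbert space-valued integrands. For a bounded interval $\Delta$ and a square integrable function $\phi$ of $\e$, put
\[
W(\Delta)\doteq\mathcal W(\one_\Delta\cdot\e),\qquad G_0[\phi]\doteq\mathcal W(\one_{(0,1]}\cdot\phi^\circ).
\]
The i.i.d.\ Gaussian elements $G_k$, $1\le k\le\infty$, are taken independent of $\mathcal W$.

A \emph{step kernel} is a finite sum $f=\sum_{p\ne q}f_{pq}\one_{\Delta_p\times\Delta_q}$, with disjoint bounded intervals $\Delta_p$ and $f_{pq}\in L(\Hi^{\otimes2})$. For such $f$, set
\[
\mathcal I_2(f)\doteq\sum_{p\ne q}f_{pq}[W(\Delta_p)\otimes W(\Delta_q)].
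\]
As in \eqref{eq:Q}, $\EE\|\mathcal I_2(f)\|^2\le2\int|f|^2dx\,dy$. Step kernels are dense in $L^2(\RR^2:\MM)$, so $\mathcal I_2$ extends to that space. For kernels whose values are multiplication operators, this is the integral of \citet{DZ}.

\subsection{Joint convergence}

The discrete counterparts of these objects are
\begin{align*}
W_N(\Delta)&\doteq N^{-1/2}\sum_{j/N\in\Delta}\e_j,&
G_{N,0}[\phi]&\doteq N^{-1/2}\sum_{j=1}^N\phi(\e_j)^\circ,\\
G_{N,k}&\doteq N^{-1/2}\sum_{j=1}^N\e_{j-k}\otimes\e_j,&
G_{N,\infty}&\doteq L_N^{-1/2}\sum_{k=1}^Nk^{-1/2}G_{N,k}.
\end{align*}
The $G_{N,k}$ with $1\le k<\infty$ are uncorrelated. Each of them, and hence also $G_{N,\infty}$, has covariance $\Sigma\otimes\Sigma$. For a kernel $g_N$ on $\ZZ^2$ we write $\widetilde g_N(x,y)\doteq Ng_N(\lceil Nx\rceil,\lceil Ny\rceil)$. The $L^2$ norm of $\widetilde g_N$ equals the $\ell^2$ norm of $g_N$.

\begin{proposition}\label{pr:joint}
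Let $\phi$ be a square integrable $\Hi^{\otimes2}$-valued function of $\e$. Let $m_k,m_k'\in\MM$, $1\le k\le\infty$, be square summable, and let $\widetilde g_N\to f$ in $L^2(\RR^2:\MM)$. Then
\begin{multline*}
G_{N,0}[\phi]+\sum_{1\le k\le\infty}\big(m_kG_{N,k}+m_k'G_{N,k}^\top\big)+Q(g_N)\\
\dto G_0[\phi]+\sum_{1\le k\le\infty}\big(m_kG_k+m_k'G_k^\top\big)+\mathcal I_2(f),
\end{multline*}
jointly for any finite number of such expressions.
\end{proposition}

\begin{proof}
For a step kernel $f'$, let $g_N'(i,j)\doteq N^{-1}f'(i/N,j/N)$. Then $\widetilde g_N'\to f'$, and
\begin{gather*}
Q(g_N')=\sum_{p\ne q}f'_{pq}[W_N(\Delta_p)\otimes W_N(\Delta_q)],\\
\limsup_N\EE\|Q(g_N)-Q(g_N')\|^2\le2\int|f-f'|^2 .
\end{gather*}
Likewise, we may replace the $m_k,m_k'$ by finitely many bounded operators, with a mean square error that is small uniformly in $N$. By the approximation theorem and continuous mapping, it suffices to prove that finitely many of the variables $W_N(\Delta)$, $G_{N,0}[\phi]$ and $G_{N,k}$, $1\le k\le\infty$, converge jointly to their Gaussian counterparts.

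Replace $\e$ and the functions $\phi$ by their conditional expectations given a sufficiently fine finite partition of $\Hi$. The mean square error is again small uniformly in $N$. As the partition is refined, the covariance operators of the proposed Gaussian limits converge in trace norm, so these limits converge weakly. We may therefore assume that $\e$ and $\phi$ are bounded and finite-dimensional. In $G_{N,\infty}$ we also drop the lags $k>M_N\doteq\lceil N/L_N\rceil$. The mean square cost is $c(L_N-L_{M_N})/L_N\to0$.

A fixed linear functional of the resulting vector has the form $N^{-1/2}\sum_{|j|\le cN}\eta_{N,j}$. Here $\eta_{N,j}$ is a martingale difference for the filtration of $\{\e_j\}$, and for large $N$ it is a function of $\e_{j-M_N},\dots,\e_j$. Moreover $\sup_{N,j}\EE\eta_{N,j}^4<\infty$, since $L_N^{-1/2}\sum_{k\le M_N}k^{-1/2}\e_{j-k}$ is a weighted sum of independent, centered, bounded vectors whose squared weights add up to at most one. So Lyapunov's condition holds.

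The conditional variances of the $\eta_{N,j}$ are $M_N$-dependent and bounded in $L^2$. Their sum divided by $N$ thus has variance $O(M_N/N)\to0$. Its mean is the variance of the linear functional, and this converges to the variance prescribed by the limit. Indeed, the $G_{N,k}$ with $k\ge1$ are uncorrelated with $W_N$ and $G_{N,0}$; the covariances among $W_N$ and $G_{N,0}$ converge to those of $W$ and $G_0$; and the covariance of $G_{N,k}$ and $G_{N,\infty}$ is $O(L_N^{-1/2})$ for fixed $k$.

A martingale array that satisfies Lyapunov's condition, and whose total conditional variance converges in probability to a constant, is asymptotically centered normal with that variance \citep[Corollary 3.1 and the remarks following it]{HH}. The Cram\'er--Wold device completes the proof.
\end{proof}

\section{Proofs of Main Results}\label{s:proofs}

The necessity proofs use the following symmetrization. Let $\{\e_i'\}$ be an independent copy of $\{\e_i\}$, and let $\{\varsigma_i\}$ be independent fair signs. To \emph{swap} a finite set of indices means to replace, for each $i$ in the set, $\e_i$ by $\e_i'$ if $\varsigma_i=-1$. This preserves the law of the innovation sequence. It turns our statistics into polynomials in the signs, whose coefficients are controlled by Lemma \ref{le:signs}.

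\subsection{Proof of Theorem \ref{th:first}}

For a coefficient sequence $u$, let $F_u(\lambda;\e)\doteq\sum_le^{\mathrm il\lambda}u_l\e$. This is a square integrable function on the circle with values in $L^2(\Omega:\Hi_{\mathbb C})$. Write $\|F_u\|_4$ for its $L^4$ norm under the normalized Lebesgue measure. Put
\[
\Lambda(u)\doteq\sum_{l,m}\EE\langle u_l\e,u_m\e\rangle^2,\qquad\mathcal N(u)\doteq\|F_u\|_4+\Lambda(u)^{1/4}.
\]
The quantities $C_{N,h}$, $S_{N,h}$, $\kappa_k$ and $\phi_h$ have bilinear versions, with $u$ in the first tensor factor and a second sequence $u'$ in the other.

The $\tau_k$ are the Fourier coefficients of $\EE\|F_u(\lambda;\e)\|^2$. The $\kappa_k(u,u')[\e_0\otimes\e_1]$ are those of $F_u(\lambda;\e_0)\otimes\overline{F_{u'}(\lambda;\e_1)}$. Both functions are integrable, so Parseval's identity holds in $[0,\infty]$ and gives
\begin{equation}\label{eq:parseval}
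\sum_k\tau_k(u)^2=\|F_u\|_4^4,\qquad\sum_k|\kappa_k(u,u')|^2\le\|F_u\|_4^2\|F_{u'}\|_4^2 .
\end{equation}

\emph{(a) implies (b).} By \eqref{eq:Q} and the Cauchy--Schwarz inequality,
\begin{align*}
\EE\|Q(C_{N,h}(u,u'))\|^2&\le2\sum_{n,m=1}^N\tau_{n-m}(u)\tau_{n-m}(u')\le2N\|F_u\|_4^2\|F_{u'}\|_4^2,\\
\EE\|D_{N,h}(u,u')\|^2&\le N\sum_{l,m}\EE\big|\langle u_{l+h}\e,u_{m+h}\e\rangle\langle u'_l\e,u'_m\e\rangle\big|\le N\sqrt{\Lambda(u)\Lambda(u')} .
\end{align*}
In the second line, each pair $(l,m)$ occurs for at most $N$ values of $i$. Similarly, $\EE\|\phi_h(u,u')\|^2\le\sqrt{\Lambda(u)\Lambda(u')}$. Hence $N^{-1/2}S_{N,h}(u,u')$ and the bilinear version of \eqref{eq:limit1} both have $L^2$ norm at most $c\,\mathcal N(u)\mathcal N(u')$.

Let $u_l^M\doteq(1-l/M)_+u_l$. Then $F_{u^M}$ is a Fej\'er mean of $F_u$. Fej\'er's theorem in $L^4$, together with dominated convergence for $\Lambda$, gives $\mathcal N(u-u^M)\to0$ and $\mathcal N(u^M)\le\mathcal N(u)$. By bilinearity and the approximation theorem, we may assume that only finitely many $u_l$ are nonzero.

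In that case $C_{N,h}(i,j)=\chi_N(i,j)\kappa_{h+j-i}$ for all but a bounded number of pairs $(i,j)$. Therefore
\[
N^{-1/2}S_{N,h}=G_{N,0}[\phi_h]+\sum_{k\ge1}\big(\kappa_{h+k}G_{N,k}+\kappa_{h-k}G_{N,k}^\top\big)+O_{\PP}(N^{-1/2}),
\]
and Proposition \ref{pr:joint} gives (b) with the limit \eqref{eq:limit1}. Clearly (b) implies (c).

\emph{(c) implies (a).} Swap the indices $1,\dots,N$, and put $\bar\e_i\doteq(\e_i-\e_i')/2$. For $i<j$, the coefficient of $\varsigma_i\varsigma_j$ in $S_{N,0}$ is $z_{ij}+z_{ij}^\top$, where $z_{ij}\doteq C_{N,0}(i,j)[\bar\e_i\otimes\bar\e_j]$. By Lemma \ref{le:signs},
\begin{equation}\label{eq:bdd}
\frac1N\sum_{1\le i<j\le N}\|z_{ij}+z_{ij}^\top\|^2\quad\text{is bounded in probability.}
\end{equation}
Fix $k\ge1$. For $i\ge1$ we have $C_{N,0}(i,i+k)=\sum_{l\le N-i-k}u_{l+k}\otimes u_l$, so
\[
\frac1N\sum_{i=1}^{N-k}|C_{N,0}(i,i+k)-\kappa_k|^2\to0 .
\]
By the ergodic theorem, the part of \eqref{eq:bdd} with $j-i=k$ converges in probability to $s_k/4$. Here $s_k\doteq\EE\|z+z^\top\|^2$ with $z=\kappa_k[\e_0\otimes\e_1]$. Thus $\sum_{k\ge1}s_k<\infty$. Since $s_{-k}=s_k$, the sum over $\ZZ$ is finite as well.

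In $\Hi_{\mathbb C}$ we have $\|x\otimes y+y\otimes x\|^2=2\|x\|^2\|y\|^2+2|\langle x,y\rangle|^2$. Parseval's identity therefore gives $\sum_ks_k\ge2\|F_u\|_4^4=2\sum_k\tau_k^2$, which proves the first condition in (a).

It follows that $N^{-1/2}Q(C_{N,0})$ is bounded in $L^2$, so $N^{-1/2}D_{N,0}$ is bounded in probability. Swapping again shows that $N^{-1}\sum_{i=1}^N\|C_{N,0}(i,i)[\xi_i-\xi_i']\|^2$ is bounded in probability. By \eqref{eq:standing},
\[
\frac1N\sum_{i=1}^N\EE\|C_{N,0}(i,i)\xi-\phi_0\|\to0 .
\]
The map $z\mapsto\|z\|^2\wedge K$ is Lipschitz. Truncating each summand at $K$ and using the law of large numbers, we see that $\EE(\|\phi_0(\e_0)-\phi_0(\e_0')\|^2\wedge K)$ is bounded in $K$. Hence $\EE\|\phi_0\|^2<\infty$. \qed

\subsection{The contribution of large innovations}

For any $A_N\in L(\Hi^{\otimes2})$, write $A_NS_{N,h}=Y_{N,h}^K+R_{N,h}^K$, where
\[
R_{N,h}^K\doteq\sum_iA_NC_{N,h}(i,i)\big(\xi_i\one_{\{\|\e_i\|>K\}}\big)^\circ .
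\]
We only consider $K$ with $\PP(\|\e\|\le K)\ge\frac12$. In this subsection $h=0$ is omitted from the notation, and $g_N\doteq A_NC_{N,0}$.

\begin{lemma}\label{le:resample}
Suppose that $Y_N^K\dto Y^K$ for each $K$, and that $Y^K\dto Y$. Suppose also that
\begin{gather}
\EE\Phi(\e_0,\e_1)<\infty,\qquad\text{where }\ \Phi(x,y)\doteq\sup_N\sum_{i,j}\|g_N(i,j)[x\otimes y]\|^2,\label{eq:H1}\\
\sup_K\limsup_N\sum_i\EE\big[\|g_N(i,i)\xi\|^2;\|\e\|\le K\big]<\infty.\label{eq:H2}
\end{gather}
If $A_NS_{N,0}\dto Y$, then $R_N^K$ is negligible.
\end{lemma}

\begin{proof}
Let $\{\e_i^*\}$ be an independent i.i.d.\ sequence with the law of $\e$ given $\|\e\|\le K$. Put $\hat\e_i=\e_i$ if $\|\e_i\|\le K$, and $\hat\e_i=\e_i^*$ otherwise. Given $\e_i\one_{\{\|\e_i\|>K\}}$, the variable $\hat\e_i$ always has the law of $\e_i^*$. Hence
\[
\widehat Y_N^K\doteq\sum_{i\ne j}g_N(i,j)[\hat\e_i^\circ\otimes\hat\e_j^\circ]+\sum_ig_N(i,i)(\hat\e_i\otimes\hat\e_i)^\circ
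\]
is independent of $R_N^K$. The series converge because the law of $\hat\e_i$ is at most twice that of $\e$.

We claim that $\widehat Y_N^K-Y_N^K$ is negligible. We have $\hat\e_i\otimes\hat\e_i-\xi_i\one_{\{\|\e_i\|\le K\}}=(\e_i^*\otimes\e_i^*)\one_{\{\|\e_i\|>K\}}$. So the mean square of the diagonal part is at most $2\PP(\|\e\|>K)$ times the sum in \eqref{eq:H2}.

For the off-diagonal part, note that $\e_0\otimes\e_1-\hat\e_0^\circ\otimes\hat\e_1^\circ$ is obtained from $\e_0\otimes\e_1-\hat\e_0\otimes\hat\e_1$ by centering in each of the two indices. This operation is an orthogonal projection in $L^2$. With $E_K\doteq\{\|\e_0\|\vee\|\e_1\|>K\}$, the mean square of the off-diagonal part is thus at most
\begin{align*}
2\sum_{i,j}\EE\|g_N(i,j)[\e_0\otimes\e_1-\hat\e_0\otimes\hat\e_1]\|^2
&\le4\EE[\Phi(\e_0,\e_1)+\Phi(\hat\e_0,\hat\e_1);E_K]\\
&\le4\EE[\Phi(\e_0,\e_1);E_K]+16\PP(E_K)\EE\Phi(\e_0,\e_1).
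\end{align*}
This tends to zero as $K\to\infty$, and the claim follows.

Suppose that $R_N^K$ is not negligible. Then there are $t>0$ and $K_m\to\infty$ with $\limsup_N\PP(\|R_N^{K_m}\|>t)>t$. Choose $N_m\to\infty$ so fast that, along $(N,K)=(N_m,K_m)$,
\[
\PP(\|R_N^K\|>t)>t,\qquad Y_N^K\dto Y,\qquad\widehat Y_N^K-Y_N^K\to0\ \text{ in probability}.
\]
Along this sequence, both $\widehat Y_N^K$ and $\widehat Y_N^K+R_N^K$ converge weakly to $Y$. So $R_N^K$ is tight. By independence, the characteristic functional of any limit point $R$ satisfies $\varphi_Y\varphi_R=\varphi_Y$. Then $\varphi_R=1$ near the origin, which forces $R=0$. This contradicts $\PP(\|R_N^K\|>t)>t$.
\end{proof}

\begin{lemma}\label{le:lower}
Let $U_N\ge0$ be a function of $\e$ such that $\|g_N(i,i)\xi\|^2\ge U_N$ for $1\le i\le N/2$. Put
\[
q(K)\doteq\limsup_NN\EE[U_N\wedge1;\|\e\|>K].
\]
If $R_N^K$ is negligible, then $q(K)\to0$. If $R_N^K$ is bounded in probability for a fixed $K$, then $q(K)<\infty$.
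\end{lemma}

\begin{proof}
Swap the indices $1\le i\le N/2$. The coefficients of the signs in $R_N^K$ are the independent variables
\[
y_i=\tfrac12g_N(i,i)\big[\xi_i\one_{\{\|\e_i\|>K\}}-\xi_i'\one_{\{\|\e_i'\|>K\}}\big].
\]
They satisfy $4\|y_i\|^2\ge U_N(\e_i)\one_{\{\|\e_i\|>K\ge\|\e_i'\|\}}$. Using $1-e^{-x}\ge\frac12(x\wedge1)$ and then Lemma \ref{le:signs}, we get for all $t>0$
\begin{align*}
\exp\Big(-\tfrac14\lfloor N/2\rfloor\EE[U_N\wedge1;\|\e\|>K]\Big)
&\ge\EE\exp\Big(-4\sum_i\|y_i\|^2\Big)\\
&\ge e^{-8t^2}\big(1-324\PP(\|R_N^K\|>t)\big).
\end{align*}
For the first assertion, let $N\to\infty$, then $K\to\infty$, then $t\to0$. For the second, take $t$ large.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\emph{Step 1: the off-diagonal sum.} For $k\ge1$ put $\bar\kappa_k\doteq\Be(b,\frac12)k^{-1/2}$ and $\bar\kappa_{-k}\doteq\Be(a,\frac12)k^{-1/2}$ on $\cS_0$, and let $\bar\kappa_0\doteq0$. Define
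\begin{equation}\label{eq:Cbar}
\bar C_{N,h}(i,j)\doteq\chi_N(i,j)\Big(\one_{\cS_-}\kappa_{h+j-i}+\one_{\cS_0}\bar\kappa_{j-i}\one_{\{|j-i|\le N\}}\Big).
\end{equation}
Then $Q(\alpha\bar C_{N,h}/\pi_N)$ is the sum of the second and third terms of \eqref{eq:Z}, with $G_{N,k}$ in place of $G_k$.

At each point of $\cS_-\cup\cS_0$, (A2) and Lemma \ref{le:kernel}(iv) give $\|A_NC_{N,h}-\alpha\bar C_{N,h}/\pi_N\|_2\to0$. At each point of $\cS_+$, Lemma \ref{le:ros} with scalar exponents shows that $g_N\doteq\one_{\cS_+}A_NC_{N,h}$ satisfies $\widetilde g_N\to\alpha\mathfrak f$ in $L^2(\RR^2)$.

The norms $\|\alpha\bar C_{N,h}/\pi_N\|_2$ and $\|\alpha\mathfrak f\|_{L^2(\RR^2)}$ do not depend on $N$. On their respective regions they therefore equal $\lim_NA_N\|C_{N,h}\|_2$. So all the norms involved are dominated by a multiple of the function in (A3). This shows that the last three terms of \eqref{eq:Z} are well defined. By dominated convergence and \eqref{eq:Q}, it also gives
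\begin{equation}\label{eq:off}
\begin{gathered}
A_NQ(C_{N,h})=Q(\alpha\bar C_{N,h}/\pi_N)+Q(g_N)+o_{L^2}(1),\\
\widetilde g_N\to\alpha\one_{\cS_+}\mathfrak f\quad\text{in }L^2(\RR^2:\MM).
\end{gathered}
\end{equation}

\emph{Step 2: the truncated diagonal sum.} Let $m_{N,i}\doteq A_NC_{N,h}(i,i)$. We have
\[
0\le m_{N,i}\le A_N\sum_{n=1}^N(n-i+1)_+^{\theta-2},
\]
with equality on the right if $h=0$. Hence $m_{N,i}=0$ for $i>N$, and
\begin{equation}\label{eq:m}
m_{N,i}\le\frac{w_N}{\sqrt N}\ \text{ for all }i,\qquad m_{N,i}\ge\frac{w_N}{2\sqrt N}\ \text{ if }h=0\text{ and }1\le i\le N/2 .
\end{equation}
If $i\le-lN$ with $l\ge1$, then $n-i+1\ge(l+1)n$, and so $m_{N,i}\le w_N/((l+1)\sqrt N)$. It follows that $\sum_im_{N,i}^2\le3w_N^2\le c$.

Note that $\kappa_h\le\kappa_0$ and $\sqrt NA_N\to\alpha\one_{\cS_-}$. By (A1) and Lemma \ref{le:kernel}(iii), the uniformly bounded functions
\[
\sum_i\Big(m_{N,i}-\chi_N(i,i)\frac{\kappa_hw_\infty}{\kappa_0\sqrt N}\Big)^2
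\]
tend to zero pointwise on $\YY^2$. Integrate them against the finite measure with density $\EE[\xi(r,s)^2;\|\e\|\le K]$. This gives
\begin{equation}\label{eq:diag}
\sum_im_{N,i}\big(\xi_i\one_{\{\|\e_i\|\le K\}}\big)^\circ=\frac{\kappa_h}{\kappa_0}G_{N,0}\big[w_\infty\xi\one_{\{\|\e\|\le K\}}\big]+o_{L^2}(1).
\end{equation}
For $h=0$ it also shows that the sum in \eqref{eq:H2} converges to $\EE[V_\infty;\|\e\|\le K]$.

Let $Z_h^K$ be given by \eqref{eq:Z} with $\xi\one_{\{\|\e\|\le K\}}$ in place of $\xi$. By \eqref{eq:off}, \eqref{eq:diag} and Proposition \ref{pr:joint},
\begin{equation}\label{eq:trunc}
(Y_{N,h}^K)_{h\le H}\dto(Z_h^K)_{h\le H}.
\end{equation}
This needs no moments beyond \eqref{eq:standing}. If $\EE V_\infty<\infty$, then $\EE\|Z_h-Z_h^K\|^2\le\EE[V_\infty;\|\e\|>K]\to0$.

\emph{Step 3: the distant past.} For $i\le-N$, (A1) gives $m_{N,i}\le cN^{1-\theta}(1-i)^{\theta-2}$. This bound is a function of $r$ times the same function of $s$. Hence, by \eqref{eq:v},
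\[
\sum_{i\le-N}\|m_{N,i}\xi\|\le c\int_\YY N^{1-2d}\sum_{l>N}l^{2d-2}\,\e^2\,d\mu\le c\int_\YY v(d)\,\e^2\,d\mu .
\]
The right side has mean $c\EE\|X_0\|^2<\infty$. So the part of $R_{N,h}^K$ with $i\le-N$ tends to zero in $L^1$ as $K\to\infty$, uniformly in $N$.

\emph{Step 4: the remaining large innovations.} Put $\omega_N^K\doteq\EE[V_N\wedge N;\|\e\|>K]$. Since $V_N\le c\|\e\|^4$, condition (U) is equivalent to
\begin{equation}\label{eq:U}
\lim_{K\to\infty}\limsup_N\omega_N^K=0 .
\end{equation}
For fixed $K$ and large $N$, we have $\{V_N>N\}\subset\{\|\e\|>K\}$. The part of $R_{N,h}^K$ with $-N<i\le N$ then equals
\[
\sum_im_{N,i}\big(\xi_i\one_{\{\|\e_i\|>K,\,V_N(\e_i)\le N\}}\big)^\circ+\sum_im_{N,i}\xi_i\one_{\{V_N(\e_i)>N\}}-\Big(\sum_im_{N,i}\Big)\EE[\xi;V_N>N],
\]
with all sums over that range. By \eqref{eq:m}, the first term has mean square at most $2\omega_N^K$. The second is nonzero with probability at most $2N\PP(V_N>N)\le2\omega_N^K$. The third is deterministic. Its norm is at most $2\delta_N$, and at least $\delta_N/6$ if $h=0$ and $N\ge2$.

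Together with Step 3, this shows the following under (U): condition (C) implies that $R_{N,h}^K$ is negligible for every $h$, and negligibility of $R_{N,0}^K$ implies (C).

\emph{Step 5: conclusion.} Assume (a). By \eqref{eq:V} and Fatou's lemma, $\EE V_\infty<\infty$. Then (b) follows from \eqref{eq:trunc}, Step 4 and the approximation theorem. Clearly (b) implies (c).

Assume (c). Condition \eqref{eq:H1} follows from (A3), and \eqref{eq:H2} from Step 2. By Lemma \ref{le:resample}, $R_{N,0}^K$ is negligible. By \eqref{eq:m}, Lemma \ref{le:lower} applies with $U_N=V_N/(4N)$, and it gives \eqref{eq:U}. So (U) holds, and Step 4 gives (C).

Finally, suppose that $A_NS_{N,0}$ is bounded in probability. By \eqref{eq:trunc}, so is $R_{N,0}^K$ for fixed $K$. Lemma \ref{le:lower} gives $\limsup_N\omega_N^K<\infty$. Fatou's lemma and \eqref{eq:V} then give $\EE V_\infty<\infty$. \qed

\subsection{Proofs of Lemma \ref{le:adm} and Corollary \ref{cor}}

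\begin{proof}[Proof of Lemma \ref{le:adm}]
Since $\rho_k\ge0$, we have $\beta_N^2\ge N$. If $\theta\ge\frac12$, then $a,b>0$. In that case \eqref{eq:v} gives
\[
\rho_k(a)\ge v(a)^{-1}\sum_{j>k}j^{2a-2}\ge\tfrac12(k+1)^{2a-1},\qquad k\ge0,
\]
so $\beta_N\ge N^\theta/2$. This proves (A1) for $1/\beta_N$, and (A1) is obvious for $1/\pi_N$. The other assertions follow from \eqref{eq:beta}, Lemma \ref{le:kernel}(ii), and $\int v(a)v(b)\,d\nu=(\EE\|X_0\|^2)^2<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) By \eqref{eq:V}, the $V_N$ are dominated by an integrable variable. This gives (U), and also $\delta_N\le\EE[V_N;V_N>N]\to0$.

(ii) Fix $d_*\in(\frac14,\frac12)$ with $d\le d_*$ a.e. We claim that
\begin{equation}\label{eq:doubling}
A_N\le c(M/N)^{2d_*}A_M,\qquad M\ge N .
\end{equation}
This is clear for $1/\pi_N$, so consider $1/\beta_N$. Let $l\ge k\ge1$. The ratio $\rho_l(a)/\rho_k(a)$ is the average of $((j+l)/(j+k))^{a-1}$ over $j\ge1$, with weights proportional to $(j(j+k))^{a-1}$. The averaged quantity increases in $j$ and in $a$. The weights increase stochastically in $a$, because their likelihood ratio is monotone in $j$. With Lemma \ref{le:kernel}(i), we get
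\[
\rho_l(a)/\rho_k(a)\le\rho_l(d_*)/\rho_k(d_*)\le c(k/l)^{1-2d_*}.
\]
Put $p_l\doteq\rho_l(a)\rho_l(b)$ and $P_N\doteq\sum_{0\le l<N}p_l$. Since $p_l$ decreases, $\frac12NP_N\le\beta_N^2\le2NP_N$ and $Np_N\le P_N$. Thus
\[
P_M\le P_N+cp_N\sum_{N\le l<M}(N/l)^{2-4d_*}\le c(M/N)^{4d_*-1}P_N,
\]
which proves \eqref{eq:doubling}.

Let $J_N\doteq(V_N/N)^{1/2}$. By \eqref{eq:doubling}, $J_N\le c_0(M/N)^{2d_*}J_M$ for $M\ge N$, with some $c_0\ge1$. Under (U), $\gamma_N\doteq\sup_{M\ge N}M\PP(J_M>1)\to0$. Taking $M=2^kN$ gives $N\PP(J_N>c_02^{2kd_*})\le2^{-k}\gamma_N$. Therefore
\[
\delta_N\le N\EE[J_N;J_N>1]\le c\gamma_N\sum_{k\ge0}2^{(2d_*-1)k}\to0 .
\]

(iii) Here $V_N\asymp\|\e\|^4/L_N\to0$ a.s. So (U) is equivalent to $\EE(V_N\wedge N)\to0$, that is, to $\EE(\|\e\|^4\wedge NL_N)=o(L_N)$. Now apply (ii).
\end{proof}

\begin{remark}\label{re:C}
Condition (U) does not imply (C) when $\sup d=\frac12$. Take $\Hi=\ell^2(\{16,17,\dots\})$ and $2d(k)=\theta_k\doteq1-k^{-1/2}$. Let $\e=\pm x_ke_k$, with a fair sign, with probability $p_k\doteq2^{-k}/\log k$, where $x_k^2\doteq k^{-1/2}2^{k\theta_k}$. Let $\e=0$ with the remaining probability. Since $\sum_k2^{-\sqrt k}<\infty$, \eqref{eq:standing} holds. Since $d\ge\frac38$, the scaling $1/\pi_N$ is admissible.

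On the $k$th event, $J_N=(V_N/N)^{1/2}\le2(2^k/N)^{\theta_k}$. Hence
\[
\EE(V_N\wedge N)\le4\sum_k\frac{N2^{-k}}{\log k}\min\{1,(2^k/N)^{3/2}\}\to0,
\]
and (U) holds. Now let $N=2^n$ be large and $n+2\le k\le n+\sqrt n$. On the $k$th event, $J_N\ge\frac12(2^k/N)^{\theta_k}>1$. So the $(k,k)$ entry of $\sqrt N\EE[w_N\xi;V_N>N]$ is at least $1/(4\log k)$. This gives $\delta_N\ge cn^{1/4}/\log n\to\infty$.
\end{remark}

\subsection{Proof of Theorem \ref{th:nonnormal}}

The spectrum of $T$ is compact, so it lies in $\{d_-<\Re z<d_+\}$ for some $\frac14<d_-<d_+<\frac12$. The holomorphic functional calculus gives
\begin{equation}\label{eq:tT}
\|t^T\|_{\op}\le c\max\{t^{d_-},t^{d_+}\},\qquad t>0 .
\end{equation}
In particular, $\sum_j\|u_j\|_{\op}^2<\infty$. Let $A_N\doteq N^{-T}\otimes N^{-T}$. By Lemma \ref{le:ros} and Proposition \ref{pr:joint}, the vector $(A_NQ(C_{N,h}))_{h\le H}$ converges to the stated limit.

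Put $J_N\doteq\|N^{-T}\e\|^2$. Since $N^{-T}$ commutes with the $u_j$,
\begin{equation}\label{eq:lambda}
\|A_NC_{N,h}(i,i)\xi\|\le\lambda_{N,i}J_N,\qquad\lambda_{N,i}\doteq\sum_{n=1}^N\|u_{n+h-i}\|_{\op}\|u_{n-i}\|_{\op}.
\end{equation}
Here $\lambda_{N,i}\le c$ and $\sum_i\lambda_{N,i}\le cN$.

\emph{Sufficiency.} Splitting each term of $D_{N,h}$ according to whether $J_N\le1$, we obtain
\[
\EE\|A_ND_{N,h}\|\le c\big(N\EE[J_N^2;J_N\le1]\big)^{1/2}+cN\EE[J_N;J_N>1].
\]
It is thus enough to show that
\begin{equation}\label{eq:int}
\int_0^\infty(y\wedge1)\,N\PP(J_N>y)\,dy\to0 .
\end{equation}
By \eqref{eq:tT}, $J_N\le\psi(M/N)J_M$ for all $M,N\ge1$, where $\psi(x)\doteq c_0\max\{x^{2d_-},x^{2d_+}\}$. Given $y>0$, let $x=\psi^{-1}(y)$ and $M=\lfloor Nx\rfloor$. If $M\ge1$, then $N\PP(J_N>y)\le(2/x)M\PP(J_M>1)$. If $M=0$, then $N<1/x$.

Under \eqref{eq:tail}, $N\PP(J_N>y)$ therefore tends to zero for each $y$. It is at most $cy^{-1/(2d_-)}$ for $y\le1$, and at most $cy^{-1/(2d_+)}$ for $y\ge1$. Since $1/(2d_-)<2$ and $1/(2d_+)>1$, dominated convergence gives \eqref{eq:int}.

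\emph{Necessity.} On $\{\|\e\|\le K\}$ we have $J_N\le cK^2N^{-2d_-}$. By \eqref{eq:lambda}, the sum in \eqref{eq:H2} is at most $cK^4N^{1-4d_-}\to0$. Hence $Y_{N,0}^K\dto\mathcal I_2(\mathfrak f_T)$ for every $K$. Condition \eqref{eq:H1} holds by Lemma \ref{le:ros}. So Lemma \ref{le:resample} shows that $R_{N,0}^K$ is negligible.

Let $x\doteq N^{-T}\e$. For $1\le i\le N$,
\[
\langle A_NC_{N,0}(i,i)\xi,x\otimes x\rangle=\sum_{l=0}^{N-i}\langle u_lx,x\rangle^2\ge\|x\|^4,
\]
because $u_0=I$. So Lemma \ref{le:lower} applies with $U_N=J_N^2$. For fixed $K$ and large $N$, $\{J_N>1\}\subset\{\|\e\|>K\}$. Hence $\limsup_NN\PP(J_N>1)\le q(K)$, and $q(K)\to0$. This is \eqref{eq:tail}. \qed

\section{Some Open Questions}\label{s:open}

Theorems \ref{th:main} and \ref{th:nonnormal} characterize convergence to the stated limits for the coefficients \eqref{eq:power}. Two problems lie outside their scope.

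\begin{openquest}
Which other limits can occur when (U) or \eqref{eq:tail} fails? The scalar results of \citet{HK} suggest operator-stable components.
\end{openquest}

\begin{openquest}
Suppose that $u_j(r)=\ell_r(j)(j+1)^{d(r)-1}$, with slowly varying functions $\ell_r$ that depend on $r$. The single variable $G_{N,\infty}$ need then no longer describe all of $\cS_0$. Under what conditions on $\{\ell_r\}$ does the boundary part converge?
\end{openquest}

\appendix

\section{Some Technical Results}\label{s:app}

The first lemma is a standard consequence of hypercontractivity.

\begin{lemma}\label{le:signs}
Let $P=\sum_{|F|\le2}y_F\prod_{i\in F}\varsigma_i$ be a polynomial in finitely many independent fair signs. Suppose its coefficients $y_F$ are Hilbert space-valued and independent of the signs. Then
\[
\PP\Big(\sum_F\|y_F\|^2>2t^2\Big)\le324\,\PP(\|P\|>t),\qquad t>0 .
\]
\end{lemma}

\begin{proof}
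Condition on the coefficients, so that $\EE\|P\|^2=\sum_F\|y_F\|^2$. Bonami's lemma states that $\EE p^4\le81(\EE p^2)^2$ for real polynomials $p$ of degree at most two in fair signs \citep[Section 9.1]{OD}. Applying it to each coordinate and using Cauchy--Schwarz gives $\EE\|P\|^4\le81(\EE\|P\|^2)^2$. By the Paley--Zygmund inequality, $\|P\|^2\ge\frac12\sum_F\|y_F\|^2$ with conditional probability at least $1/324$.
\end{proof}

The next lemma concerns the scalar kernels of Section \ref{s:prop} and \eqref{eq:Cbar} at a fixed point $(r,s)$. Its constants may depend on $a$, $b$ and $h$.

\begin{lemma}\label{le:kernel}
Fix $a,b<\frac12$ and $h\ge0$.
\begin{enumerate}
\item[(i)] If $a,b>0$, then $\kappa_k(a,b)\le\Be(b,1-\theta)k^{\theta-1}$ for $k\ge1$, with asymptotic equality as $k\to\infty$.
\item[(ii)] $0<\Psi<\infty$, and $\pi_N^{-2}\|C_{N,h}\|_2^2$ converges to $\Psi$ and is at most $v(a)v(b)+\Psi$.
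\item[(iii)] $\sum_i(C_{N,h}(i,i)-\chi_N(i,i)\kappa_h)^2=o(N)$.
\item[(iv)] If $\theta\le\frac12$, then $\|C_{N,h}-\bar C_{N,h}\|_2=o(\pi_N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The quantity $k^{1-\theta}\kappa_k=k^{-1}\sum_{l\ge1}(l/k)^{b-1}(1+l/k)^{a-1}$ is a right Riemann sum of a decreasing function whose integral is $\Be(b,1-\theta)$.

(iii) and (iv). Fix $k\in\ZZ$ and consider the diagonal $j-i=k$. On it, $C_{N,h}$ and $\chi_N\kappa_{h+k}$ both take values in $[0,\kappa_{h+k}]$, and both sum to $N\kappa_{h+k}$. Their $\ell^1$ distance is therefore twice the mass of $C_{N,h}$ on $\{\chi_N=0\}$.

To bound this mass, consider a term $(p+1)^{a-1}(q+1)^{b-1}$ with $p=n+h-i\ge0$ and $q=n-j\ge0$. Since $p-q=h+k$, the pair $(p,q)$ is determined by $l\doteq p\wedge q$, and the term is at most $(l+1)^{\theta-2}$. The difference $n-(i\vee j)=(p-h)\wedge q$ is also determined by $l$, and it lies in $[l-h,l]$. So at most $(l+h)\wedge N$ values of $n\in[1,N]$ give $\chi_N(i,j)=0$. Hence
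\begin{equation}\label{eq:key}
\sum_{j-i=k}\big(C_{N,h}(i,j)-\chi_N(i,j)\kappa_{h+k}\big)^2\le2\kappa_{h+k}\min\{\zeta_N,N\kappa_{h+k}\},
\end{equation}
where $\zeta_N\doteq\sum_{l\ge0}((l+h)\wedge N)(l+1)^{\theta-2}$. Since $\theta<1$, we have $\zeta_N=o(N)$. Taking $k=0$ proves (iii).

Let $\theta<\frac12$. We can increase $a$ and $b$ to positive numbers whose sum is still below $\frac12$, and this only increases $\kappa_k$. So $\sum_k\kappa_k^2<\infty$ by (i). Then (iv) follows from \eqref{eq:key} and dominated convergence.

Let $\theta=\frac12$. Then $a,b>0$ and $\zeta_N=O(\sqrt N)$. By (i), the sum of \eqref{eq:key} over $|k|\le N$ is $O(N)$, and $N\sum_{|k|\le N}(\kappa_{h+k}-\bar\kappa_k)^2=o(NL_N)$. For $k>N$ we have $C_{N,h}(i,i+k)\le k^{a-1}\sum_{l=1}^Nl^{b-1}\le ck^{a-1}N^b$. Therefore
\[
\sum_{k>N}\sum_iC_{N,h}(i,i+k)^2\le c\sum_{k>N}k^{a-1}N^b\cdot Nk^{-1/2}=O(N).
\]
For $k<-N$ and $N\ge2h$, the same bound holds with $a$ and $b$ exchanged. This proves (iv).

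(ii) For $\theta<\frac12$, the limit follows from (iv). The bound holds because the squares on the $k$th diagonal sum to at most $N\kappa_{h+k}^2$. For $\theta\ge\frac12$, \eqref{eq:beta} gives
\[
\|C_{N,h}\|_2^2=Nv(a)v(b)+2\sum_{k=1}^N(N-k)\kappa_k(a,a)\kappa_k(b,b).
\]
By (i), $\kappa_k(a,a)\kappa_k(b,b)\le B_aB_bk^{2\theta-2}$. Further, $2\sum_{k\le N}(N-k)k^{2\theta-2}$ is at most $2NL_N$ if $\theta=\frac12$, and at most $N^{2\theta}/(\theta(2\theta-1))$ if $\theta>\frac12$. All these bounds are asymptotic equalities, which proves (ii).
\end{proof}

The last lemma gives the convergence of the Rosenblatt kernels, for both scalar and operator exponents.

\begin{lemma}\label{le:ros}
Let $T_1,T_2$ be bounded operators on a Hilbert space with $\|t^{T_p}\|_{\op}\le c(t^{a_p}+t^{a'})$ for all $t>0$, where $0<a_p\le a'<\frac12$ and $a_1+a_2>\frac12$. Let
\[
g_N(i,j)\doteq(N^{-T_1}\otimes N^{-T_2})\sum_{n=1}^N(n+h-i+1)_+^{T_1-I}\otimes(n-j+1)_+^{T_2-I}.
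\]
Then $\widetilde g_N$ converges to $f(x,y)\doteq\int_0^1(t-x)_+^{T_1-I}\otimes(t-y)_+^{T_2-I}dt$ in $L^2(\RR^2)$, with respect to the operator norm.
\end{lemma}

\begin{proof}
The shifted kernel $f_N(x,y)\doteq\widetilde g_N(x+\frac{h+1}N,y+\frac1N)$ equals
\[
\int_0^1\Big(\frac{\lceil Nt\rceil-\lceil Nx\rceil}N\Big)_+^{T_1-I}\otimes\Big(\frac{\lceil Nt\rceil-\lceil Ny\rceil}N\Big)_+^{T_2-I}dt .
\]
If $m\doteq\lceil Nt\rceil-\lceil Nx\rceil\ge1$, then $0<t-x\le2m/N$. So the norm of the integrand is at most a constant times the sum of the four functions $(t-x)_+^{a-1}(t-y)_+^{b-1}$ with $a\in\{a_1,a'\}$ and $b\in\{a_2,a'\}$. For each of them,
\[
\int_{\RR^2}\Big(\int_0^1(t-x)_+^{a-1}(t-y)_+^{b-1}dt\Big)^2dx\,dy=B_aB_b\int_0^1\!\!\int_0^1|t-t'|^{2(a+b)-2}dt\,dt'<\infty .
\]
Dominated convergence, first in $t$ and then in $(x,y)$, gives $f_N\to f$ in $L^2$. Translations are isometric and strongly continuous on this space, so $\widetilde g_N\to f$ as well.
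\end{proof}

\end{document}
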